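# Rateless Polar Coded Quantization for Gaussian Distributed Source Coding with Correlation Unknown at the Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chirp filters are combined with dithered modulo quantization and binary multilevel polar codes to compress a fixed number of correlated Gaussian sources under mean-square error. Each encoder fixes its quantization noise level and emits one bit string, with no knowledge of the source statistics beyond a variance bound. For every covariance matrix within this bound, and every rate tuple in the Berger–Tung polytope of the chosen noise levels, a decoder that knows the covariance matrix succeeds from prefixes of these strings. For $a,b>0$ with $4a+b<1$ and large block length $n$, the rate and distortion gaps are $O(n^{-a})$ and the failure probability is at most $2^{-n^b}$. Given precomputed tables, coding takes $O(n\log^2 n)$ real operations. Encoders designed for the covariance matrix and the target point need only $2a+b<1$. No code permits $2a+b>1$ at such a point if its rates are positive and its distortions cannot all be lowered.

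## I. Introduction

Polar codes [1] can perform quantization and binning with a single transform [2], and multilevel versions reach the Gaussian Wyner–Ziv (WZ) limit [3]. Polar coded quantization with a modulo interval (PCQ-mod) implements WZ coding with a scalar quantizer, dithering, and probabilistic shaping [4].

Şener, Kramer, Shamai, Böhnke, and Xu [5] applied PCQ-mod to two Gaussian sources. They showed that its information rates and distortions approach the Berger–Tung corner points as the interval and the alphabet grow. Their encoders are tuned to the covariance matrix and to the corner point, and a coding theorem for the multilevel polar codes was left open. We prove such a theorem for encoders that need neither kind of tuning.

### A. Distributed Source Coding

In distributed source (DS) coding, separate encoders describe correlated sources to a common decoder. Quantization and binning give the Berger–Tung region [6], [7], which is the rate-distortion (RD) region for two Gaussian sources under mean-square error [8]. Random binning serves all covariance matrices for which the rates suffice, but its decoder searches exponentially many candidates.

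Efficient methods usually lose this universality. Time sharing, rate splitting [9], and nested polar codes [10] are designed for a given joint distribution and rate tuple. Integer forcing [11] has simple encoders but in general misses the Berger–Tung rates. Jha [12] treats one encoder with side information of unknown quality. For discrete models, universality has been studied through staggered polar blocks [13] and spatial coupling [14].

A second question is the speed of convergence. For Gaussian quantization with polar lattices, [15] reports a gap of order $n^{-1/4.63}\log n$. For discrete alphabets, large kernels matched to the distribution give exponents near $1/2$ [16], [17], including for lossy compression and distributed lossless compression [18].

### B. Contributions and Organization

We consider a fixed number $L$ of Gaussian sources, with random dithers and frozen bits shared between each encoder and the decoder. Below, the gap is $O(n^{-a})$, the failure probability is $2^{-n^b}$, and coding takes $O(n\log^2 n)$ operations after precomputation.

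- Fix the noise levels and a variance bound. If $4a+b<1$, one bit string per encoder achieves every point of the Berger–Tung polytope, for every covariance matrix within the bound and every subset of encoders (Theorem 1). Only the decoder knows the covariance matrix and the rates. There is no time sharing or feedback.
- Encoders designed for the covariance matrix and the target point achieve every Berger–Tung point if $2a+b<1$. No code achieves $2a+b>1$ when the rates are positive and the distortions cannot all be lowered (Theorem 2).

Theorem 1 is the main result. We know of no earlier efficient scheme with this universality and a polynomially small gap. Its new ingredient is an explicit family of chirp filters, which lets the decoder select a point of the polytope by delaying the sources relative to each other.

The use of delays is related to generalized time sharing [19] and to [13], [14]. Predicting along rows while coding along columns is standard [20]. Our polarization bound is a tool that follows the method of [16]–[18].

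Sec. II develops the WZ code and collects facts on prediction. Sec. III recalls the Berger–Tung region. Secs. IV and V prove the two theorems, and Sec. VI lists open questions.

## II. Preliminaries

### A. Notation

Logarithms are to base 2, $\mathrm j=\sqrt{-1}$, and $x \bmod A$ lies in $[-A/2,A/2)$. For a covariance matrix $Q$, we write $|Q|$ for its determinant, $Q_{\mathcal S}$ for a principal submatrix, and $Q_{\mathcal S|\mathcal S'}$ for a conditional covariance matrix. The semidefinite order is $\preceq$, and $\mathbf 1_{\mathcal S}$ is an indicator vector. For functions of frequency,
$$\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega,\qquad \|g\|_2^2=\langle\|g\|^2\rangle,$$
where $\|\cdot\|$ is the spectral norm. TV means total variation distance.

An *operation* is a real arithmetic step, a comparison, a uniform random draw, or an evaluation of a wrapped Gaussian density. Index tables and filter coefficients are precomputed.

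### B. Polarization Rates

An invertible binary $q\times q$ kernel $F$ defines a transform $B^N\mapsto V^N$ for $N=q^d$. For $N=1$ it is the identity. Otherwise, split the input into $q$ parts, transform each, and apply $F$ to their $i$-th outputs to obtain $V_{(i-1)q+1},\dots,V_{iq}$. For fixed $q$, successive cancellation (SC) computes the successive conditional probabilities of the $V_i$ in $O(N\log N)$ operations.

**Lemma 1.** For every $\eta>0$ there are an even $q$ and a kernel $F$ with the following property. For all $N=q^d$, all $\lambda\ge1$, and all i.i.d. pairs $(B_i,Y_i)$ with binary $B_i$, at most $N^{1/2+\eta}\sqrt\lambda$ of the entropies $H(V_i|V^{i-1},Y^N)$ lie in $(2^{-\lambda},1-2^{-\lambda})$.

We need the uniformity over distributions, so the Appendix gives a proof.

### C. Rateless WZ Coding with a Modulo Operator and Dithering

We use PCQ-mod with inflation factor one, unit noise variance, and wrapped Gaussian shaping in place of truncated Gaussian shaping. Fix $\eta$ and $F$ as in Lemma 1, $N=q^d$, $\mu\ge1$, and $\lambda\ge\max\{2,\log N\}$. Let $M=2^m$ be the least power of two with $M\ge3\sqrt\mu\,\lambda$, and set
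$$\kappa=\lambda^{-1/2},\qquad A=M\kappa .$$
A zero-mean Gaussian $U$ of variance at most $\mu$ then satisfies
$$\Pr[|U|\ge A/2]\le e^{-A^2/(8\mu)}\le2^{-\lambda}.\tag{1}$$

Let $J$ be uniform on $\{0,\dots,M-1\}$, let $Z$ be an independent standard Gaussian, and define
$$Y_\tau=(\kappa J-\tau Z)\bmod A,\qquad\tau\ge1.\tag{2}$$
Take $N$ i.i.d. copies. Transform each bit plane of $J^N$, least significant first, and concatenate the outputs into $V_1,\dots,V_{mN}$. Put $H_i(\tau)=H(V_i|V^{i-1},Y_\tau^N)$ and
$$\mathcal F=\{i:H_i(1)\ge1-2^{-\lambda}\},\qquad \mathcal G(\tau)=\{i:H_i(\tau)>2^{-\lambda}\}.$$
Increasing $\tau$ degrades (2), so $\mathcal G(\tau)$ contains $\mathcal F$ and grows with $\tau$. Order the indices outside $\mathcal F$ so that every $\mathcal G(\tau)\setminus\mathcal F$ is an initial segment.

Given an input $X^N$, the encoder forms $X'^N=(X^N+D^N)\bmod A$ with i.i.d. uniform dithers. For $i\in\mathcal F$, it takes $V_i$ to be a shared uniform bit. It draws the other $V_i$ successively from $P(v_i|v^{i-1},Y_1^N=X'^N)$ and outputs them in the order just defined. The bits $V^{mN}$ determine $J^N$ and the noise
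$$\tilde Z^N=(\kappa J^N-X'^N)\bmod A .$$

**Lemma 2.**

(a) The pair $(J^N,\tilde Z^N)$ is independent of $X^N$. It is within TV $3mN2^{-\lambda/2}$ of a uniform $J^N$ paired with independent i.i.d. standard Gaussian noise.

(b) Under (2), for any $\tau\ge1$, an SC decoder recovers $J^N$ from $Y_\tau^N$, the frozen bits, and a prefix of at most
$$N\log\tau+4mN^{1/2+\eta}\sqrt\lambda\tag{3}$$
output bits, except with probability at most $mN2^{-\lambda}$.

*Proof.* (a) The string $X'^N$ is uniform and independent of $X^N$, which gives the independence. By Poisson summation, $Y_1$ has density
$$\frac1A\Big(1+2\sum_{k\ge1}e^{-2\pi^2k^2\lambda}\cos(2\pi ky/\kappa)\Big).$$
Thus $Y_1^N$ is within TV $N2^{-\lambda}$ of $X'^N$. By telescoping as in [2] and Pinsker's inequality, making the frozen bits uniform changes the joint law by at most
$$\sum_{i\in\mathcal F}\mathrm E\big|P(V_i=0|V^{i-1},Y_1^N)-\tfrac12\big|\le mN2^{-\lambda/2}.$$
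Under (2) with $\tau=1$ we have $\tilde Z=Z\bmod A$. Removing this modulo operator costs at most $N2^{-\lambda}$ by (1).

(b) Write $Y_\tau=(Y_1-Z')\bmod A$ with an independent $Z'\sim\mathcal N(0,\tau^2-1)$. Then
$$H(J|Y_\tau)-H(J|Y_1)=I(J;Z'|Y_\tau)\le I(Z';Y_\tau|J)\le I(Z';Z+Z')=\log\tau .$$
Hence $\sum_i(H_i(\tau)-H_i(1))\le N\log\tau$. Apply Lemma 1 to each bit plane, with the lower planes included in the side information. With $\rho=mN^{1/2+\eta}\sqrt\lambda+mN2^{-\lambda}$, we get
$$|\mathcal G(\tau)|\le\sum_iH_i(\tau)+\rho,\qquad|\mathcal F|\ge\sum_iH_i(1)-\rho .$$
So $|\mathcal G(\tau)\setminus\mathcal F|$ is at most (3). The decoder estimates each bit outside $\mathcal G(\tau)$ by its most likely value. Given the true preceding bits, this errs with probability at most $H_i(\tau)\le2^{-\lambda}$. ∎

Suppose several blocks are encoded with independent randomness. The *ideal model* replaces their pairs $(J^N,\tilde Z^N)$ by the independent uniform and Gaussian variables of Lemma 2(a). All decoder inputs are functions of these pairs and the sources, since $D=(\kappa J-\tilde Z-X)\bmod A$. The replacement therefore changes any probability by at most $3mN2^{-\lambda/2}$ per block.

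In the ideal model, put $U^N=X^N+\tilde Z^N$. Let $\hat U^N$ be a prediction formed from the true $U$-values of other blocks. Suppose $U^N-\hat U^N$ is i.i.d. $\mathcal N(0,\tau^2)$ with $\tau\ge1$. This error is independent of $J^N$, and
$$(\hat U+D)\bmod A=\big(\kappa J-(U-\hat U)\big)\bmod A,$$
so Lemma 2(b) applies. The decoder then outputs $(\kappa J-D)\bmod A$, which equals $U$ if $|U|<A/2$. If the $U_i$ are zero-mean Gaussian with variance at most $\mu$, the replacement, decoding errors, and overload together contribute at most
$$5mN2^{-\lambda/2}\tag{4}$$
per block to the failure probability.

### D. Linear Prediction

Consider a stationary, circularly symmetric complex Gaussian vector process with spectral density $I\preceq S(\omega)\preceq\mu I$. A filter is *strictly causal* if it contains only modes $e^{-\mathrm jk\omega}$ with $k\ge1$.

The one-step prediction error covariance $\Gamma[S]$ is the minimum, in the semidefinite order, of $\langle\Phi S\Phi^H\rangle$ over square-integrable $\Phi$ with $\Phi-I$ strictly causal. The minimizer is the innovation filter. Its output is white, so $\Phi S\Phi^H=\Gamma[S]$ almost everywhere. Using $\langle\Phi\Phi^H\rangle\succeq I$ and the trial filter $I$, we obtain
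$$I\preceq\Gamma[S]\preceq\mu I,\qquad\|\Phi(\omega)\|^2\le\mu\ \text{ a.e.}\tag{5}$$
Using $\Phi$ as a trial filter for another such density $S'$ gives
$$\Gamma[S']\preceq\Gamma[S]+\mu\langle\|S'-S\|\rangle I.\tag{6}$$
The minimization also shows that circular frequency shifts preserve $\Gamma[S]$, and that $\Gamma[\Theta S\Theta^H]=\Theta\Gamma[S]\Theta^H$ for constant unitary $\Theta$. Finally, the Wiener–Masani theorem [21] states that
$$\log|\Gamma[S]|=\langle\log|S|\rangle.\tag{7}$$

## III. Review of DS Coding

### A. Quadratic Gaussian Problem

The source emits $n$ i.i.d. copies of a zero-mean Gaussian vector $(X_1,\dots,X_L)$ with covariance matrix $Q$. Encoder $l$ observes $X_l^n$, and the empirical distortions are
$$\Delta_l=\frac1n\sum_{i=1}^n(X_{l,i}-\hat X_{l,i})^2.$$
The RD region is the closure of the set of rate and expected distortion tuples of all codes. It is convex, so shared randomness does not enlarge it.

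Choose a set $\mathcal A$ of active encoders and test channels $U_l=X_l+\check Z_l$ with independent noises $\check Z_l\sim\mathcal N(0,\sigma_l^2)$, $\sigma_l>0$. Write $\bar{\mathcal S}=\mathcal A\setminus\mathcal S$. The *Berger–Tung polytope* consists of the rates with
$$\sum_{l\in\mathcal S}R_l\ge I(X_{\mathcal S};U_{\mathcal S}|U_{\bar{\mathcal S}})=\tfrac12\log|\Sigma_{\mathcal S|\bar{\mathcal S}}|,\qquad\mathcal S\subseteq\mathcal A,\tag{8}$$
where $\Sigma$ is the covariance matrix of $(U_l/\sigma_l)_{l\in\mathcal A}$. The estimates $\mathrm E[X_l|U_{\mathcal A}]$ have distortions
$$\mathcal D_l^*=\operatorname{Var}(X_l|U_{\mathcal A}),\qquad l=1,\dots,L.$$
The *Berger–Tung region* is the convex hull, over all these choices, of the nonnegative tuples satisfying (8) and $\mathcal D_l\ge\mathcal D_l^*$.

We control $\Delta_l$ with [22, Lemma 1]. For independent $E_i\sim\mathcal N(0,v_i)$ with $v_i\le v$,
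$$\Pr\Big[\sum_{i=1}^nE_i^2>\sum_{i=1}^nv_i+2v\sqrt{n\lambda}+2v\lambda\Big]\le e^{-\lambda}.\tag{9}$$

### B. Successive Decoding

Each ordering of $\mathcal A$ gives a corner point $R_l=\log\tau_l$, where $\tau_l^2$ is the variance of $U_l/\sigma_l$ given the earlier descriptions. The polytope is a contra-polymatroid, so each of its points dominates a convex combination of corner points; see [9].

To time-share the corners, an encoder must know how much rate to spend on each segment. This allocation depends on $Q$ and on the other encoders' rates. The next section removes that dependence.

## IV. DS Coding with Chirp Filters

**Theorem 1.** Fix $L$, $P_0>0$, and $a,b>0$ with $4a+b<1$. For all sufficiently large $n$ there are $L$ encoders, each using randomness shared with the decoder and producing one bit string. Encoder $l$ depends only on the fixed constants, $n$, $l$, and its own noise level $\sigma_l$. They have the following property.

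Let $Q$ be any covariance matrix with $Q_{ll}\le P_0\sigma_l^2$ for all $l$. Let $\mathcal A$ be any nonempty set of encoders, and let $(R_l)_{l\in\mathcal A}$ satisfy (8). A decoder that knows these parameters and reads a prefix of at most $n(R_l+n^{-a})$ bits from each $l\in\mathcal A$ achieves
$$\Pr\big[\Delta_l>\mathcal D_l^*+n^{-a}Q_{ll}\text{ for some }l\in\{1,\dots,L\}\big]\le2^{-n^b}.$$
Encoding and decoding take $O(n\log^2n)$ operations.

The proof occupies the rest of this section. Scale each source so that $\sigma_l=1$. Then $I\preceq\Sigma\preceq\mu I$ with $\mu=1+LP_0$. All implied constants depend only on $L,P_0,a,b$.

### A. Encoders

Choose $0<\eta<(1-b)/4-a$ and the kernel of Lemma 1. Let $N$ be the largest power of $q$ not exceeding $n^{(1+b)/2}$, and put
$$\lambda=4n^b,\qquad T=\lfloor n/N\rfloor,\qquad W=\sqrt T.$$
Lemma 6 below supplies an integer $K=O(W\log W)$ that depends only on $L,\mu,W$. For large $n$ we have $2K<T$.

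Encoder $l$ proceeds as follows.

1. It arranges its first $NT$ symbols in $N$ rows of length $T$. Each pair of rows $x,x'$ becomes a complex row $(x+\mathrm jx')/\sqrt2$.
2. It multiplies the unitary discrete Fourier transform of each complex row by the chirp
$$e^{\mathrm j\,lW\omega^2/2},\qquad\omega\in\Omega_T=\tfrac{2\pi}T\mathbb Z\cap[-\pi,\pi).\tag{10}$$
It then inverts the Fourier transform and the pairing. The overall map is orthogonal.
3. It encodes each column $t=0,\dots,T-1$ as in Sec. II-C.
4. It outputs the complete strings of the *seed columns* $t<2K$. It then outputs the first bit of every other column, followed by their second bits, and so on.

Intuitively, the chirp shifts frequency $\omega$ in time by an amount proportional to $lW\omega$. The decoder's lags then decide, frequency by frequency, which sources act as side information for which. Prediction averages the resulting corner points. The proof below does not rely on this picture.

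### B. Decoder Lags

We first study an infinite row. Let $(U_l(t))_{l\in\mathcal A}$, $t\in\mathbb Z$, be i.i.d. circularly symmetric Gaussian vectors with covariance $\Sigma$. Let $G_l$ be $U_l$ filtered by the chirp (10), now on all of $[-\pi,\pi)$.

For integer lags $\mathbf c=(c_l)_{l\in\mathcal A}$, the process $(G_l(t+c_l))_{l\in\mathcal A}$ has spectral density
$$S_{\mathbf c}=E_{\mathbf c}\Sigma E_{\mathbf c}^H,\qquad E_{\mathbf c}(\omega)=\operatorname{diag}\big(e^{\mathrm j(lW\omega^2/2+c_l\omega)}\big).$$
Thus $\Gamma(\mathbf c):=\Gamma[S_{\mathbf c}]$ is the covariance of $(G_l(c_l))_l$ given all $G_k(t)$ with $t<c_k$. Define
$$f_{\mathcal S}(\mathbf c)=\tfrac12\log|\Gamma(\mathbf c)_{\mathcal S}|,$$
with $f_l=f_{\{l\}}$ and $f_\emptyset=0$. Stationarity, conditioning, the chain rule, and (7) give three properties.

- **(P1)** A common shift of all lags preserves $f_{\mathcal S}$.
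- **(P2)** Increasing $c_k$ for $k\notin\mathcal S$ does not increase $f_{\mathcal S}$.
- **(P3)** $f_{\mathcal S}(\mathbf c)+f_{\bar{\mathcal S}}(\mathbf c+\mathbf 1_{\mathcal S})=f_{\mathcal A}(\mathbf c)=\frac12\log|\Sigma|$.

The key fact is that the chirps make the simultaneous innovations nearly independent, whatever the lags.

**Lemma 3.** Uniformly in $\mathbf c$, we have $\sum_{l\in\mathcal A}f_l(\mathbf c)-f_{\mathcal A}(\mathbf c)=O(1/W)$.

*Proof.* Let $\mathbf v=(l)_{l\in\mathcal A}$. Expanding the square gives
$$E_{\mathbf c}(\omega+1/W)=\Theta E_{\mathbf c+\mathbf v}(\omega),\qquad-\pi\le\omega<\pi-1/W,$$
with a constant diagonal unitary $\Theta$. So a circular shift of $S_{\mathbf c}$ equals $\Theta S_{\mathbf c+\mathbf v}\Theta^H$ outside an arc of length $1/W$. Conjugation by $\Theta$ preserves principal minors. Hence (5) and (6) give, for every $\mathcal S$,
$$|f_{\mathcal S}(\mathbf c+\mathbf v)-f_{\mathcal S}(\mathbf c)|=O(1/W).\tag{11}$$

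Put $\mathcal S_i=\{l\in\mathcal A:l\le i\}$, so that $\mathbf v=\sum_{k=0}^{L-1}\mathbf 1_{\bar{\mathcal S}_k}$. Fix $1\le i<L$. We claim that adding $\mathbf 1_{\bar{\mathcal S}_k}$ to any lag vector does not increase $f_{\mathcal S_i}$.

For $k\ge i$, this is (P2). For $k<i$, (P1) lets us subtract $\mathbf 1_{\mathcal S_k}$ instead. Since $\mathcal S_k\subseteq\mathcal S_i$, this does not decrease $f_{\bar{\mathcal S}_i}(\,\cdot+\mathbf 1_{\mathcal S_i})$ by (P2). The claim then follows from (P3).

Adding the term $k=i$ first, we obtain
$$f_{\mathcal S_i}(\mathbf c+\mathbf v)\le f_{\mathcal S_i}(\mathbf c+\mathbf 1_{\bar{\mathcal S}_i})=f_{\mathcal A}(\mathbf c)-f_{\bar{\mathcal S}_i}(\mathbf c).$$
Let $\xi$ be the complex innovation vector, with covariance $\Gamma(\mathbf c)$. The last display and (11) give
$$\tfrac12I(\xi_{\mathcal S_i};\xi_{\bar{\mathcal S}_i})=f_{\mathcal S_i}(\mathbf c)+f_{\bar{\mathcal S}_i}(\mathbf c)-f_{\mathcal A}(\mathbf c)=O(1/W).$$
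Finally, $\sum_lf_l-f_{\mathcal A}=\frac12\sum_{i\in\mathcal A}I(\xi_i;\xi_{\bar{\mathcal S}_i})$, and each summand is at most $I(\xi_{\mathcal S_i};\xi_{\bar{\mathcal S}_i})$. ∎

We next truncate the chirps. Let $|\beta|\le LW$, let $k$ be an integer with $|k|\ge2\pi LW$, and put $\varphi(\omega)=\beta\omega^2/2-k\omega$. Then $|\varphi'|\ge|k|/2$ on $[-\pi,\pi]$ and $e^{\mathrm j\varphi(\pi)}=e^{\mathrm j\varphi(-\pi)}$. Integration by parts gives
$$|\langle e^{\mathrm j\varphi}\rangle|\le\frac1{2\pi}\left|\frac1{\varphi'(\pi)}-\frac1{\varphi'(-\pi)}\right|+\left\langle\frac{|\beta|}{\varphi'^2}\right\rangle\le\frac{8LW}{k^2}.$$
Set $\nu=\lceil32L^2\mu W\rceil$. Keeping only the modes $|k|\le\nu$ of $e^{\mathrm j\beta\omega^2/2}$ leaves an error $\varepsilon$ with
$$\sup_\omega|\varepsilon(\omega)|\le\frac{16LW}{\nu}\le\frac1{2L\mu},\qquad\|\varepsilon\|_2^2=O(W^2/\nu^3)=O(1/W).\tag{12}$$

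**Lemma 4.** If $c_k-c_l>\nu$ for all $l\in\mathcal S$ and $k\in\bar{\mathcal S}$, then
$$f_{\mathcal S}(\mathbf c)\le\tfrac12\log|\Sigma_{\mathcal S|\bar{\mathcal S}}|+O(1/W).$$

*Proof.* For $\mathcal S=\mathcal A$, use (P3). Otherwise, regress $U_{\mathcal S}$ on $U_{\bar{\mathcal S}}$. For the lagged processes this gives
$$G_{\mathcal S}=\Psi G_{\bar{\mathcal S}}+G',$$
where $\Psi$ acts as a filter and $G'$ is independent of $G_{\bar{\mathcal S}}$. At each frequency, the spectral density of $G'$ is unitarily similar to $\Sigma_{\mathcal S|\bar{\mathcal S}}$. By (5) and (7), its prediction error covariance satisfies $\Gamma'\succeq I$ and $|\Gamma'|=|\Sigma_{\mathcal S|\bar{\mathcal S}}|$. Let $\Phi$ be its innovation filter.

The $(l,k)$ entry of $\Psi$ is a constant of modulus at most $\mu$ times
$$e^{\mathrm j(l-k)W\omega^2/2}\,e^{-\mathrm j(c_k-c_l)\omega}.$$
By the hypothesis and (12), $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ is a strictly causal polynomial and $\|\Psi_1\|_2^2=O(1/W)$. Therefore
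$$\Phi(G_{\mathcal S}-\Psi_0G_{\bar{\mathcal S}})=\Phi G'+\Phi\Psi_1G_{\bar{\mathcal S}}$$
is the error of a valid one-step predictor of $G_{\mathcal S}$. The terms on the right are independent. By (5), we get $\Gamma(\mathbf c)_{\mathcal S}\preceq\Gamma'+\mu^2\|\Psi_1\|_2^2I$. Taking determinants proves the lemma. ∎

**Lemma 5.** If the rates satisfy (8), there are lags with $-(L-1)\nu\le c_l\le0$ and $f_l(\mathbf c)\le R_l+O(1/W)$ for all $l\in\mathcal A$.

*Proof.* Let $\gamma=O(1/W)$ be a positive bound on the error terms in Lemmas 3 and 4. Lemma 3 and subadditivity of entropy imply
$$\sum_{l\in\mathcal S}f_l(\mathbf c)\le f_{\mathcal S}(\mathbf c)+\gamma.\tag{13}$$
With (P1) and (P3), they also imply
$$f_l(\mathbf c-\mathbf 1_{\{l\}})=f_{\mathcal A}(\mathbf c)-f_{\mathcal A\setminus\{l\}}(\mathbf c)\ge f_l(\mathbf c)-\gamma.\tag{14}$$

Start at $\mathbf c=\mathbf 0$. While some $l$ has $f_l(\mathbf c)>R_l+3\gamma$, decrease one such $c_l$ by one. By (14) and (P2), at every stage
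$$c_l<0\quad\Longrightarrow\quad f_l(\mathbf c)>R_l+2\gamma.\tag{15}$$

Suppose a nonempty set $\mathcal S$ of indices with negative lags satisfies the hypothesis of Lemma 4. Then (13), Lemma 4, and (8) give
$$\sum_{l\in\mathcal S}f_l(\mathbf c)\le\sum_{l\in\mathcal S}R_l+2\gamma,$$
contradicting (15). The case $\mathcal S=\mathcal A$ shows that some lag stays at zero. The other cases show that consecutive sorted lags differ by at most $\nu$. The lags therefore remain in the stated range, and the procedure terminates. ∎

### C. Predictors

We return to rows of length $T$. Now $G_l(t)$, $t\in\mathbb Z_T$, is obtained from $U_l(t)$ by the circular filter (10).

**Lemma 6.** There is an integer $K=O(W\log W)$, depending only on $L,\mu,W$, such that the following holds when $K<T$. For all rates satisfying (8), there are lags $c_l\in[-K,0]$ and coefficients $p_{l,k,i}$ for which
$$G_l(s+c_l)-\sum_{k\in\mathcal A}\sum_{i=1}^Kp_{l,k,i}\,G_k(s+c_k-i)\tag{16}$$
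has a variance $\tau_l^2$ that is independent of $s$ and satisfies
$$0\le\log\tau_l\le R_l+O(1/W+K/T).$$

*Proof.* Take the lags of Lemma 5 and write $S=S_{\mathbf c}$. Truncate the chirp in each entry of $S$ as in (12). This gives a Hermitian trigonometric polynomial $\tilde S$ of degree at most $L\nu$ with
$$\sup_\omega\|S-\tilde S\|\le\tfrac12,\qquad\|S-\tilde S\|_2^2=O(1/W).$$

Let $\Pi$ be the orthogonal projection onto strictly causal row filters. On their Hilbert space, the operator $\mathcal Tx=\Pi(x\tilde S)$ is self-adjoint with spectrum in $[1/2,2\mu]$.

Write row $l$ of the innovation filter of $S$ as $e_l+x$, where $e_l$ is a unit row vector. The normal equation $\Pi((e_l+x)S)=0$ becomes
$$\mathcal Tx=-\Pi(e_l\tilde S)+\Pi\big((e_l+x)(\tilde S-S)\big).$$
The last term has norm $O(W^{-1/2})$ by the pointwise bound in (5). So $x$ is within $O(W^{-1/2})$ of
$$-\mathcal T^{-1}\Pi(e_l\tilde S)=-\frac1{2\mu}\sum_{i\ge0}\Big(I-\frac{\mathcal T}{2\mu}\Big)^i\Pi(e_l\tilde S).$$
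The series converges geometrically with ratio at most $1-1/(4\mu)$. Each application of $\mathcal T$ raises the degree by at most $L\nu$. Keeping $O(\log W)$ terms gives a strictly causal polynomial $\tilde x$ with $\|x-\tilde x\|_2=O(W^{-1/2})$. Its degree is bounded by some $K=O(W\log W)$, which we choose at least $L\nu$.

Let $y=e_l+\tilde x$ and $\phi=ySy^H$. Orthogonality of the optimal prediction error gives
$$\langle\phi\rangle=\Gamma(\mathbf c)_{ll}+\langle(x-\tilde x)S(x-\tilde x)^H\rangle\le\Gamma(\mathbf c)_{ll}+O(1/W).$$
Use the coefficients of $-\tilde x$ in (16). Then $\tau_l^2=T^{-1}\sum_{\omega\in\Omega_T}\phi(\omega)$.

The function $\phi$ is absolutely continuous on the circle. We have $\|y\|_2=O(1)$, $\|dy/d\omega\|_2\le K\|y\|_2$, and $\|dS/d\omega\|=O(W)$. Thus $\phi$ has total variation $O(K)$, and its Riemann sum satisfies $|\tau_l^2-\langle\phi\rangle|=O(K/T)$. The upper bound follows from $\Gamma(\mathbf c)_{ll}\ge1$ and Lemma 5. The lower bound follows from $S\succeq I$ and the discrete Parseval identity, since $K<T$. ∎

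### D. Decoder

Work in the ideal model. The precoders are orthogonal, so adding i.i.d. standard Gaussian noise after precoding is the same as precoding $U_l=X_l+\check Z_l$ with such a noise $\check Z_l$. The noisy arrays therefore consist of $N/2$ independent complex rows distributed as in Lemma 6.

The decoder first recovers the seed columns, using the prediction zero. It then runs through $s=2K,\dots,T+K-1$. At step $s$, for each $l\in\mathcal A$, it decodes column $s+c_l$ modulo $T$ with the predictor in (16), unless that column is a seed.

This schedule reaches every non-seed column. Indices $s+c_l\ge T$ wrap around to seeds. The columns $s+c_l$ for $K\le s<2K$, which initialize the predictors, are also seeds. Hence every predictor uses only known columns.

**Rates.** By circular symmetry and independence of the rows, the $N$ real prediction errors of a non-seed column are i.i.d. $\mathcal N(0,\tau_l^2)$. The seeds take at most $2KmN$ bits, where $m=O(\log n)$. By (3) and Lemma 6, a prefix of rate
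$$R_l+O\!\left(\frac1W+\frac{Km}T+mN^\eta\sqrt{\frac\lambda N}\right)=R_l+O\big(n^{\eta-(1-b)/4}\log^2n\big)$$
contains enough bits of every column. For large $n$, this is at most $R_l+n^{-a}$.

**Distortions.** The decoder inverts the precoders and applies the estimator $\mathrm E[X_l|U_{\mathcal A}]$ symbol by symbol. It estimates the remaining $n-NT<N$ symbols by zero. With the true $U$-values, the errors are independent Gaussians. Their variances are $\mathcal D_l^*$ on the first $NT$ symbols and $Q_{ll}$ on the rest. By (9), except with probability $e^{-\lambda}$, their mean square is at most
$$\mathcal D_l^*+Q_{ll}\big(N/n+2\sqrt{\lambda/n}+2\lambda/n\big)\le\mathcal D_l^*+n^{-a}Q_{ll}.$$
Summing (4) over columns and encoders bounds the total failure probability by
$$5Lmn2^{-\lambda/2}+Le^{-\lambda}\le2^{-n^b}.$$

**Complexity.** The precoders take $O(n\log n)$ operations by fast Fourier transforms. The SC passes take $O(mn\log n)$.

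The predictions are causal convolutions, which can be evaluated online [23]. To process an interval of steps, process its first half, add that half's contribution to the second half by fast convolution, and then process the second half. This costs $O(T\log^2T)$ per row. The total is $O(n\log^2n)$, which proves Theorem 1. ∎

The decoded coefficients always lie in $[-A/2,A/2)$, so $\mathrm E[\Delta_l^2]$ grows at most polynomially. Failures thus add only $o(1/n)$ to $\mathrm E[\Delta_l]$, and the expected distortion criterion of [5] is met as well. Suitable lags and predictors can be found by solving least-squares problems for each of the at most $(K+1)^L$ lag vectors.

As an example, take the source of [5], with variances $2.5$ and covariance $2$, and set $\sigma_1^2=\sigma_2^2=0.5$. Both distortions are $0.35$, and the corner points are approximately $(1.29,0.87)$ and $(0.87,1.29)$. The same two bit strings serve both corners and every point between them. If the correlation changes, the encoders remain valid for the new polytope.

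## V. DS Coding with Informed Encoders

The seeds and the chirps are unnecessary when the encoders know $Q$ and the target point.

**Theorem 2.** Fix $Q$ with positive diagonal, a point $(\mathbf R,\boldsymbol{\mathcal D})$ of its Berger–Tung region, and $a,b>0$. Consider codes with rates at most $R_l+n^{-a}$ and
$$\Pr[\Delta_l>\mathcal D_l+n^{-a}\text{ for some }l]\le2^{-n^b}.\tag{17}$$

(a) If $2a+b<1$, such codes exist for all large $n$ and take $O(n\log^2n)$ operations.

(b) Suppose all $R_l>0$, and $(\mathbf R,\theta\boldsymbol{\mathcal D})$ lies outside the RD region for every $\theta<1$. If $2a+b>1$, then for all large $n$ no such code exists, whatever its complexity.

For $L=2$, the two regions coincide [8]. Part (b) then applies to every Berger–Tung point with positive rates whose distortions cannot both be lowered.

*Proof.* (a) The target dominates a finite convex combination of corner points and their distortions. Split the symbols into segments in these proportions, up to $O(1)$ symbols. Using the base-$q$ expansion of its length, cut each segment into $O(\log n)$ blocks whose lengths are powers of $q$.

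Choose $0<\eta<(1-b)/2-a$ and $\lambda=4n^b$. Let $\mu$ bound the variances of all the normalized descriptions. In each block, apply Sec. II-C to the normalized sources and decode in the order of the corner point, with linear prediction from the earlier descriptions.

By (3), each encoder exceeds $nR_l$ by $O(n^{\eta+(1+b)/2}\log^2n)\le n^{1-a}$ bits. The bounds (4) and (9) give (17), and the SC passes give the stated complexity.

(b) Decrease $b$ if necessary so that $b<1$ and still $2a+b>1$. Put
$$t=\frac{n^{(b-1)/2}}{2\sqrt L},$$
so that $t\to0$ and $n^{-a}=o(t)$. Suppose a code satisfies (17) for large $n$, and run it on the source with covariance $(1+t)Q$.

Under the original source, the likelihood ratio of the new source has second moment
$$(1-t^2)^{-n\operatorname{rank}(Q)/2}\le e^{nLt^2}\le2^{n^b/2}.$$
By Cauchy–Schwarz, the new failure probability is at most $2^{-n^b/4}$.

Project reconstruction $l$ onto the ball of radius $2\sqrt{nQ_{ll}}$. This does not increase the error when the source lies in the ball, which holds except with exponentially small probability. It also makes $\mathrm E[\Delta_l^2]=O(1)$. A second use of Cauchy–Schwarz gives $\mathrm E[\Delta_l]\le\mathcal D_l+o(t)$.

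Rescaling gives a code for $Q$ with rates at most $R_l+n^{-a}$ and expected distortions at most $\mathcal D_l/(1+t)+o(t)$. Time-share it with silence for a fraction $n^{-a}/\min_lR_l=o(t)$ of the time. The rates are now at most $R_l$, and the distortions are still at most $\mathcal D_l/(1+t)+o(t)$. Every $\mathcal D_l$ is positive, so all these distortions are strictly below their targets. This contradicts the hypothesis. ∎

## VI. Conclusions

For fixed noise levels and bounded source variances, chirp filters make PCQ-mod rateless and universal over Gaussian covariance matrices. The decoder reaches any point of the Berger–Tung polytope in quasi-linear time, with any gap exponent below $1/4$. Informed encoders attain any exponent below $1/2$, and Theorem 2(b) matches their tradeoff with reliability under its stated conditions.

We do not claim that $1/4$ is optimal for efficient universal codes. The results are asymptotic, the kernels are large, and the cost of computing the polar bit order has not been bounded. Improving the exponent and testing chirp filters with short 5G polar codes remain open.

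## Appendix: Proof of Lemma 1

As in [17], we use a decoding bound for reliable bits and a secrecy bound for noisy bits. Weight distributions make both bounds uniform, following ideas of Shulman and Feder [24] and Tsurumaru and Hayashi [25]. All constants here are absolute.

**The kernel.** Let $q\ge4$, and let $\mathcal C_i$ be the span of the first $i$ rows of $F$. Consider the $2q$ codes $\mathcal C_i$ and $\mathcal C_{i-1}^\perp$, $1\le i\le q$. If $F$ is uniformly random and invertible, such a code of codimension $r$ contains a given nonzero word with probability at most $2^{-r}$.

By Markov's inequality and a union bound over $2q^2$ events, there is an $F$ for which each code has at most $q^32^{-r}\binom qw$ words of each weight $w\ge1$. Consequently, each code $\mathcal C$ satisfies
$$d_{\min}\ge\frac r{\log q}-3,\qquad\sum_{\mathbf w\in\mathcal C\setminus\{0\}}g(\mathbf w)\le q^32^{-r}\sum_{\mathbf w\in\mathbb F_2^q}g(\mathbf w)\tag{18}$$
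for every permutation-invariant $g\ge0$.

**One step.** Take $q$ i.i.d. copies of $(B,Y)$ and let $\mathbf V=F\mathbf B$. Put
$$H=H(B|Y),\qquad h=\min\{H,1-H\},\qquad\Lambda=-\log h\ge1.$$
Define $h_i,\Lambda_i$ in the same way from $H_i=H(V_i|V^{i-1},\mathbf Y)$. We show that
$$\sum_{i=1}^q\Lambda_i^{-1/2}\le C_0\sqrt q\,(\log q)^{3/2}\Lambda^{-1/2}.\tag{19}$$
The chain rule gives $h_i\le qh$, which settles $h=0$.

*Case 1: $0<h\le q^{-4}$.* Let $p=P(B=0|Y)$. If $H=h$, then
$$H_i\le H(\mathbf B|V^{i-1},\mathbf Y)=\mathrm E\log\sum_{\mathbf w\in\mathcal C_{i-1}^\perp}\frac{P(\mathbf B+\mathbf w|\mathbf Y)}{P(\mathbf B|\mathbf Y)}\le2\log\sum_{\mathbf w\in\mathcal C_{i-1}^\perp}z^{|\mathbf w|}.$$
Here $|\mathbf w|$ is the Hamming weight and $z=\mathrm E[2\sqrt{p(1-p)}]\le\sqrt h$. The last step uses $\sum u\le(\sum\sqrt u)^2$ and Jensen's inequality.

If $H=1-h$, Jensen's inequality and Parseval's identity give
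$$1-H_i\le i-H(V^i|\mathbf Y)\le\log\mathrm E\Big[2^i\sum_{v^i}P(v^i|\mathbf Y)^2\Big]=\log\sum_{\mathbf w\in\mathcal C_i}z^{|\mathbf w|}.$$
Now $z=\mathrm E[(2p-1)^2]\le2h\le\sqrt h$ by Pinsker's inequality.

In either situation, the codimension $r$ of the relevant code runs once through $0,\dots,q-1$. Since $q\sqrt h\le h^{1/4}\le1/4$,
$$h_i\le3\sum_{w\ge d_{\min}}(q\sqrt h)^w\le6h^{d_{\min}/4}.$$
By (18) and $\Lambda\ge4$, this gives $\Lambda_i\ge\Lambda(r/\log q-6)/4$. The bound $h_i\le qh$ gives $\Lambda_i\ge3\Lambda/4$. Using the former for $r\ge12\log q$ and the latter otherwise, we obtain
$$\Lambda_i\ge\frac{\Lambda(r+1)}{18\log q}.$$
Summing the inverse square roots proves (19).

*Case 2: $h>q^{-4}$.* Let $\imath=-\log P(\mathbf B|\mathbf Y)$. Each of its $q$ independent nonnegative summands exceeds $s$ with probability at most $2^{1-s}$. Bernstein's inequality gives a constant $c_1\in(0,1]$ with
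$$\Pr[|\imath-qH|\ge s]\le\delta_s:=2\cdot2^{-c_1s^2/q},\qquad0\le s\le q.$$

Suppose $i-1\ge qH$, and put $s=(i-1-qH)/2$. The list
$$\mathcal L=\{\mathbf b:P(\mathbf b|\mathbf Y)>2^{-qH-s}\}$$
has at most $2^{qH+s}$ members and misses $\mathbf B$ with probability at most $\delta_s$. Apply (18) to $\mathcal C_{i-1}^\perp$ and $g(\mathbf w)=\Pr[\mathbf B+\mathbf w\in\mathcal L]$. A wrong list member is then consistent with $V^{i-1}$ with probability at most $q^32^{-s}$. Fano's inequality for the bit $V_i$ gives
$$H_i\le2\sqrt{\delta_s+q^32^{-s}}.\tag{20}$$

Suppose instead $i\le qH$, and put $s=(qH-i)/2$. Obtain $\tilde P(\cdot|\mathbf Y)$ by deleting the posterior masses larger than $2^{-qH+s}$. The expected deleted mass is at most $\delta_s$. Define the permutation-invariant function
$$g(\mathbf w)=\mathrm E\Big[\Big(\sum_{\mathbf b}\tilde P(\mathbf b|\mathbf Y)(-1)^{\mathbf w\cdot\mathbf b}\Big)^2\Big].$$
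Parseval's identity gives $\sum_{\mathbf w}g(\mathbf w)\le2^{q-qH+s}$. By (18), the sum over $\mathcal C_i\setminus\{0\}$ is at most $q^32^{-s}$.

By Parseval and Cauchy–Schwarz, the image of $\tilde P$ under the first $i$ rows has expected $\ell_1$ distance at most $(q^32^{-s})^{1/2}$ from the uniform measure of the same mass. A bit with probabilities $p,1-p$ has entropy at least $1-|2p-1|$. Therefore
$$1-H_i\le\mathrm E\sum_{v^{i-1}}\big|P(v^{i-1},0|\mathbf Y)-P(v^{i-1},1|\mathbf Y)\big|\le\delta_s+(q^32^{-s})^{1/2}.\tag{21}$$

Both (20) and (21) give $h_i\le3q^{3/2}2^{-c_1s^2/(2q)}$. Thus there are constants $c_2,c_3>0$ such that
$$\Lambda_i\ge c_2(i-qH)^2/q\quad\text{whenever}\quad|i-qH|\ge c_3\sqrt{q\log q}.$$
Use $\Lambda_i\ge1$ for the other indices. A harmonic sum gives $\sum_i\Lambda_i^{-1/2}=O(\sqrt q\log q)$. Since $\Lambda<4\log q$, (19) follows.

**Iteration.** Choose an even $q$ with $C_0(\log q)^{3/2}\le q^\eta$. In the recursive transform, every application of $F$ acts on $q$ i.i.d. bits, each with its own past and observations as side information. Iterating (19) gives
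$$\sum_{i=1}^N\Lambda_i^{-1/2}\le N^{1/2+\eta}.$$
Every entropy in $(2^{-\lambda},1-2^{-\lambda})$ contributes more than $\lambda^{-1/2}$ to this sum, which proves the lemma. ∎
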